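# A Short Proof of Guaranteed Convergence for Two ACO Algorithms

Claude

*Autonomous unpublished manuscript*

Keywords: Ant Colony Optimization, almost sure convergence, Graph-based Ant System, parameter schemes, randomized algorithms.

## 1 Introduction

Ant Colony Optimization (ACO) searches for a cheapest feasible path in a graph by repeated random walks. The walks prefer arcs with a large weight, called *pheromone*. After each round, some pheromone evaporates and good paths receive a fresh supply. A basic question is whether the walks eventually concentrate on an optimal path.

Gutjahr [4] answered this question for two variants of his Graph-based Ant System (GBAS), both of which reinforce the best path found so far. GBAS/tdev has a time-dependent evaporation factor, and GBAS/tdlb has a time-dependent lower pheromone bound. He gave parameter schemes under which unused pheromone tends to zero, but no faster than a multiple of $1/\log n$ in iteration $n$. For these schemes he proved that, with probability one, both the pheromone and the walks concentrate on an optimal path. The proofs closest to the present one are the following:

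1. The original proof [4] first shows that an optimal path is found, by estimating the logarithm of an infinite product. It then solves the pheromone recursion in closed form and treats the arcs on and off that path separately. The limit on the path is identified by comparing upper and lower limits, using the fact that the total pheromone is one. This fact fails for GBAS/tdlb, which therefore needs a second argument.

2. Stützle and Dorigo [8] give a short proof for a constant positive lower bound. In that setting an optimal path is found, but the walks need not concentrate on it. For a logarithmically decreasing bound, their book [3, Section 4.3] follows Gutjahr's plan. Margolin [6] adapts the plan to the cross-entropy method.

3. Manthey, van Rhijn, Safari and Vredeveld [5, Section 2.2] refine the product estimates for GBAS/tdev. They show that an optimal path is found almost surely if the evaporation factors are at most $\alpha/n$ with $\alpha<1/(2L)$, where $L$ bounds the length of an optimal path. For factors equal to $\alpha/n$, they also bound the search time and the pheromone off the path.

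This note proves both of Gutjahr's theorems [4, Theorems 4.1 and 4.2], with unchanged hypotheses and conclusions, by one short argument. Instead of computing the pheromone values, we look at their *distance from the intended limit*. This distance satisfies the same one-step inequality on every arc and in both algorithms, and the inequality forces every run to converge. The probability of having missed an optimal path satisfies an inequality of the same form, so the limit is almost surely optimal.

The closed-form solution, the normalization, the comparison of upper and lower limits, the distinction between two kinds of arcs, the infinite product and the second convergence argument all become unnecessary. No outside theorem is used.

The estimate that an optimal path has probability at least $(\mathrm{const}/\log n)^L$ is Gutjahr's, and we prove it again below. Reading the update as a convex combination is familiar from the hyper-cube framework of Blum and Dorigo [1]. Lemma 3.1 is a variant of a standard fact about recursive inequalities (cf. [7, Chapter 2]). Our contribution is the reduction of both theorems to that lemma.

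## 2 The Algorithm

We use the setting and, largely, the notation of [4].

**Definition 2.1.** A *construction graph* is a finite directed graph $\mathcal C=(\mathcal V,\mathcal A)$ with a start node and a nonempty set of *feasible paths*. Each feasible path begins at the start node, has at least one arc, repeats no node, and cannot be prolonged without repeating a node. Its *cost* is the objective function value of the solution it encodes. A feasible path of minimum cost is *optimal*.

For a feasible path $w$ with $L(w)$ arcs, define the vector $\underline\tau[w]$ by

$$\tau_{kl}[w]=\begin{cases}1/L(w), & \text{if } (k,l)\in w,\\ 0, & \text{otherwise.}\end{cases}\tag{1}$$

The algorithm has $S\ge1$ ants and deterministic parameters $\rho_n\in(0,1)$ and $b_n\in\mathbb R$. Initially, every arc carries the pheromone $\tau_{kl}(1)=1/|\mathcal A|$. Iteration $n=1,2,\ldots$ has three steps.

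1. Each ant walks from the start node. An arc is a *feasible continuation* if appending it to the ant's current path gives a prefix of a feasible path. The ant chooses among the feasible continuations $(k,l)$ with probabilities proportional to $\tau_{kl}(n)$, and stops when there is none.

2. The best path found so far is stored as $\hat w(n)$. A stored path is replaced only by a path of strictly lower cost.

3. On every arc, the pheromone is updated by

$$\tau_{kl}(n+1)=\max\Big((1-\rho_n)\,\tau_{kl}(n)+\rho_n\,\tau_{kl}[\hat w(n)],\ b_n\Big).\tag{2}$$

All pheromone values stay positive. The two algorithms of [4] are the following special cases.

*GBAS/tdev:* $b_n=0$ for all $n$, so that the maximum in (2) has no effect.

*GBAS/tdlb:* $\rho_n=\rho$ is constant, and $b_n=\tau_{min}(n)$ is the lower pheromone bound.

## 3 Description of the Process

The state at the beginning of iteration $n$ is $X_n=(\underline\tau(n),\hat w(n-1))$, where $\underline\tau(n)$ is the vector of pheromone values and $\hat w(0)$ is arbitrary. A realization of the algorithm is called a *run*.

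Given the outcome of all earlier iterations, a fixed ant traverses the feasible path $w$ in iteration $n$ with probability

$$P_w(n)=\prod_{(k,l)\in w}\frac{\tau_{kl}(n)}{\sum_{(k,r)}\tau_{kr}(n)}.\tag{3}$$

Each sum runs over the feasible continuations of the part of $w$ that ends in $k$. It has at most $|\mathcal V|$ terms, and the numerator is one of them.

We shall apply the following lemma twice.

**Lemma 3.1.** Let $x_n\ge0$, $a_n\ge0$, $\sum_n a_n=\infty$ and $\beta_n\to0$. If

$$x_{n+1}\le\max\big((1-a_n)\,x_n,\ \beta_n\big)\tag{4}$$

for all large $n$, then $x_n\to0$.

**Proof.** Let $\epsilon>0$, and discard finitely many indices so that (4) and $\beta_n\le\epsilon$ always hold. If all $x_n$ exceeded $\epsilon$, then (4) would give $x_{n+1}\le x_n-\epsilon a_n$ throughout, and $x_n$ would become negative. So some $x_n$ is at most $\epsilon$, and by (4) so are all later ones. □

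## 4 Results

Cases (i) and (ii) below are Theorems 4.1 and 4.2 of [4], respectively.

**Theorem 4.1 (Gutjahr).** Assume one of the following.

(i) The algorithm is GBAS/tdev, $\sum_n\rho_n=\infty$, and for some $N\ge1$,

$$\rho_n\le1-\frac{\log n}{\log(n+1)}\qquad(n\ge N).\tag{5}$$

(ii) The algorithm is GBAS/tdlb, and $\tau_{min}(n)=c_n/\log(n+1)$, where $c_n$ converges to a positive real number.

Then, with probability one, there is an optimal path $w^*$ such that

$$X_n\to(\underline\tau[w^*],w^*)\quad\text{and}\quad P_{w^*}(n)\to1\qquad(n\to\infty).\tag{6}$$

**Proof.** In both cases, $\sum_n\rho_n=\infty$ and $b_n\to0$.

(a) *Every run satisfies (6) for some feasible path $w^*$.* There are finitely many paths, and each change of $\hat w(n)$ lowers its cost. So $\hat w(n)$ equals some path $w^*$ for all large $n$. Fix any arc $(k,l)$, and put $t=\tau_{kl}[w^*]\ge0$ and $x_n=|\tau_{kl}(n)-t|$. Subtracting $t$ from (2) gives, for large $n$,

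$$\tau_{kl}(n+1)-t=\max\big((1-\rho_n)(\tau_{kl}(n)-t),\ b_n-t\big).$$

The right side lies between $-(1-\rho_n)x_n$ and $\max((1-\rho_n)x_n,\,b_n)$. Thus (4) holds with $a_n=\rho_n$ and $\beta_n=b_n$, and Lemma 3.1 yields $\underline\tau(n)\to\underline\tau[w^*]$.

At most one arc of $w^*$ leaves any node. Hence, in each factor of (3) for $w=w^*$, numerator and denominator both tend to $1/L(w^*)$. This proves (6).

(b) *With probability one, $w^*$ is optimal.* There are positive constants $\gamma$, $M$ and $n_0$, the same for all arcs and runs, such that

$$\gamma/\log n\le\tau_{kl}(n)\le M\qquad(n\ge n_0).\tag{7}$$

The upper bound holds with $M=\max(1,\sup_n b_n)$, by induction from (2). In case (ii), the lower bound follows from $\tau_{kl}(n)\log n\ge c_{n-1}$. In case (i), (2) and (5) show that $\tau_{kl}(n)\log n$ is nondecreasing for $n\ge N$. At $n=N+1$ it has only finitely many possible values, all positive, and we take $\gamma$ to be the least of them.

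Now fix an optimal path $v$. By (3) and (7), from some fixed index on and whatever has happened earlier,

$$P_v(n)\ge\left(\frac{\gamma}{M\,|\mathcal V|\log n}\right)^{L(v)}\ge\frac1n.$$

So the probability $q_n$ that the first ant has not traversed $v$ before iteration $n$ satisfies $q_{n+1}\le(1-1/n)\,q_n$ for large $n$. Lemma 3.1, with $a_n=1/n$ and $\beta_n=0$, yields $q_n\to0$. Hence $v$ is traversed with probability one, and then $w^*$ costs no more than $v$. □

The proof of Gutjahr's theorems is complete. The same argument also allows faster evaporation.

**Corollary.** Let $L$ be the number of arcs of some optimal path. If, in GBAS/tdev, $\sum_n\rho_n=\infty$ and $\rho_n\le1/(Ln)$ for all large $n$, then the conclusion of Theorem 4.1 holds.

**Proof.** Part (a) is unchanged. For large $n$, Bernoulli's inequality gives $(1-\rho_n)^L\ge1-1/n$, so $(n-1)\,\tau_{kl}(n)^L$ is nondecreasing from a fixed index on. As in part (b), we obtain (7) with the lower bound $\gamma n^{-1/L}$. An optimal path $v$ with $L$ arcs therefore has $P_v(n)\ge\delta/n$ for large $n$, where $\delta=(\gamma/(M|\mathcal V|))^L$. Apply Lemma 3.1 to $q_n$ with $a_n=\delta/n$ and $\beta_n=0$. □

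**Remark 1.** The Corollary covers the concrete schemes $\rho_n=c_n/(n\log(n+1))$ with $0<\lim c_n<1$ from [4], since they satisfy $n\rho_n\to0$ and $\sum_n\rho_n=\infty$. It also extends the range $\alpha<1/(2L)$ stated in [5] to $\alpha\le1/L$. That an optimal path is *found* in this larger range can alternatively be derived from [5, Lemma 9]. Costa, Jones and Kroese [2] give a related criterion for the cross-entropy method.

**Remark 2.** The constant $1/L$ in the Corollary cannot be increased in general. Take the start node $0$ and the $3L$ arcs $(i-1,i)$, $(i-1,i')$ and $(i',i)$ for $i=1,\ldots,L$. Let all paths from $0$ to $L$ be feasible. Give $v=(0,1,\ldots,L)$ cost $0$ and all other paths cost $1$, and let $w$ be the path through all primed nodes.

For $\alpha>1/L$, put $\rho_n=1-(n/(n+1))^\alpha$. Then $\rho_n\le\alpha/n$ and $\sum_n\rho_n=\infty$. If only $w$ has been reinforced before iteration $n$, each arc of $v$ carries $n^{-\alpha}/(3L)$ and each arc of $w$ at least $1/(3L)$. In that case $P_v(n)\le n^{-\alpha L}$.

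Choose $m\ge1$ with $S\sum_{n>m}n^{-\alpha L}<1$. With positive probability, all ants take $w$ in the first $m$ iterations. Given this event, $w$ stays stored until $v$ is found, so $v$ is first found in iteration $n>m$ with conditional probability at most $Sn^{-\alpha L}$. These bounds sum to less than one. Hence, with positive probability, the optimal path is never found.

## 5 Conclusion

The convergence guarantees for GBAS/tdev and GBAS/tdlb follow from one elementary inequality, applied once to a distance and once to a probability. The proof also separates the roles of the hypotheses. The conditions $\sum_n\rho_n=\infty$ and $b_n\to0$ make every run concentrate on some path, and no probability theory enters there. Slow decay of the pheromone is needed only to make that path optimal.

Part (a) relies on the reinforced path being eventually constant. It therefore does not directly cover iteration-best or rank-based updates, and it would be interesting to know whether these admit an equally short analysis.
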